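# Stochastic α-(de)Blending: Sharp Limits on Its Approach to a Deterministic Mapping

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic iterative α-(de)blending turns a seed into an exact target sample through $T$ rounds of posterior resampling. We ask how close this sample can be to a function of the seed. For all finite-variance densities, dimensions and schedules, the mean squared distance is at least $1-\cos^{2T}(\pi/2T)$ times the target variance, and Gaussians attain this bound. The mean distance is at least $(1-o(1))\sqrt{2/(\pi T)}$ times the mean distance between two independent target samples.

In the other direction, we show that linear blending is universal. With suitable smooth densities, it approximates the seed–sample law of any $T$-step posterior sampler between independent, square-integrable endpoints. This gives the best constants for every finite-variance target, provided that the source may depend on $T$ and the target may be perturbed by a vanishing amount. The mean-distance bound is then attained, and the best mean-square constant is a least action of the kind used for incompressible fluids.

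## 1 Introduction

Iterative α-(de)Blending (IADB) [Heitz et al. 2023] connects two densities by interpolating independent samples. Its deterministic version integrates the same ODE as rectified flow [Liu et al. 2022]. Its stochastic version draws a fresh pair of endpoints from the posterior at every step.

***The stochastic sampler is exact from the start...*** Its output has the target law for any number of steps $T$. Transition Matching [Shaul et al. 2025] learns this Markov chain. Kim et al. [2025] analyze the error in its output law when the posterior is sampled approximately.

***...so extra steps only make it less random.*** Heitz et al. state that the chain converges to the deterministic mapping, without giving a rate, and Shaul et al. obtain a related limit. To warp a checkerboard from a square onto a disk, Heitz et al. use up to a million steps.

***Could a better source or schedule do much better?*** IADB accepts any source density, so there is a great deal to optimize. We know of no earlier lower bound covering all these choices. Our results are as follows.

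- **Universal lower bounds.** No choice beats the rate $T^{-1/2}$. We find the exact bound for squared distance and the sharp asymptotic bound for distance and for labels.
- **Universal blending.** Linear blends can imitate any sequence of observations, even in dimension one with the uniform schedule.
- **Best constants for each target.** We compute both optimal constants when the source is free and vanishing perturbations of the target are allowed.

## 2 Blending as a Relay

***Setting.*** Let $p_0,p_1$ be finite-variance densities on $\mathbb R^d$, and let $(X_0,X_1)\sim p_0\times p_1$. A *schedule* is a sequence $0=\alpha_0<\dots<\alpha_T=1$. It defines the blends $Z_k=(1-\alpha_k)X_0+\alpha_kX_1$.

Stochastic IADB starts at a seed $x_0\sim p_0$. From state $z$ at step $k$, it samples a pair from the law of $(X_0,X_1)$ given $Z_k=z$ and blends that pair with parameter $\alpha_{k+1}$. We write $x_1$ for the final state. For independent $Y,Y'\sim\nu$, put
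$$\operatorname{Var}(\nu)=\mathbb E|Y-\mathbb EY|^2,\qquad \mathcal G(\nu)=\mathbb E|Y-Y'|.$$
All maps are Borel.

***Definition of a relay.*** A *relay* is a sequence of random vectors $(Y_0,\dots,Y_T)$ on one probability space, with $Y_0$ and $Y_T$ independent. Its *sampler* is the Markov chain $(y_0,\dots,y_T)$ in which each $(y_{k-1},y_k)$ has the law of $(Y_{k-1},Y_k)$. Stochastic IADB is the sampler of $(Z_k)$.

Write $P_k=\mathbb E[\,\cdot\mid Y_k]$. The Markov property gives
$$\mathbb E[f(y_0)g(y_T)]=\mathbb E\big[f(Y_0)\,P_1\cdots P_{T-1}\,g(Y_T)\big].\tag{1}$$

***Definition of the forecasts.*** For a square-integrable, possibly vector-valued $g(Y_T)$, set
$$U_0=g(Y_T),\qquad U_j=P_{T-j}U_{j-1}\quad(1\le j\le T).$$
Then $U_T=m(Y_0)$, where $m(y_0)=\mathbb E[g(y_T)\mid y_0]$. Consequently,
$$\mathbb E[U_{j-1}\mid U_j]=U_j,\qquad U_0\text{ and }U_T\text{ are independent}.\tag{2}$$
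By Pythagoras' theorem,
$$\min_F\mathbb E|g(y_T)-F(y_0)|^2=\mathbb E|U_0|^2-\mathbb E|U_T|^2=\sum_{j=1}^T\mathbb E|U_j-U_{j-1}|^2.\tag{3}$$

## 3 Lower Bounds for All Densities

We compare $x_1$ with an arbitrary function of the seed. This includes the output of deterministic IADB and, whenever it exists, its limit.

**Theorem 1:** *squared distance.* Let $\rho_T=\cos^T(\pi/2T)$. For all finite-variance $p_0,p_1$, every schedule and every map $F$,
$$\mathbb E|x_1-F(x_0)|^2\ \ge\ (1-\rho_T^2)\operatorname{Var}(p_1).\tag{4}$$
Equality holds for $p_0=p_1=\mathcal N(0,\Sigma)$, $\alpha_k/(1-\alpha_k)=\tan(k\pi/2T)$ and $F(x)=\rho_Tx$. If $T\ge3$, equality forces $p_1$ to be Gaussian.

**Proof.** Take $g(x)=x-\mathbb EX_1$. We may assume $U_T\ne0$. Let $\theta_j\in[0,\pi/2)$ be the angle between $U_{j-1}$ and $U_j$ in $L^2$. Each step is an orthogonal projection, so $\|U_j\|_2=\cos\theta_j\,\|U_{j-1}\|_2$.

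By (2), $U_0$ and $U_T$ are orthogonal, so $\sum_j\theta_j\ge\pi/2$. Since $\log\cos$ is concave and decreasing, $\prod_j\cos\theta_j\le\rho_T$. Now (3) gives (4).

In the Gaussian example, consecutive normalized blends have correlation $\cos(\pi/2T)$, so $\mathbb E[x_1\mid x_0]=\rho_Tx_0$. Appendix A proves the last assertion. ∎

We have $1-\rho_T^2\sim\pi^2/(4T)$. For instance, the seed can never explain 99% of the variance in fewer than 246 steps. The angle argument is the classical one for a stack of polarizers or a sequence of quantum measurements [Aharonov and Vardi 1980].

For a yes/no attribute of the sample, that argument only gives an error probability of order $1/T$. The true order is much larger.

**Theorem 2:** *labels and distance.* There are numbers $\kappa_T\sim\sqrt{2/(\pi T)}$, depending only on $T$, such that for every relay and all $\{0,1\}$-valued $f,g$,
$$\mathbb P\big(f(y_0)\ne g(y_T)\big)\ \ge\ \kappa_T\,\mathbb P\big(f(Y_0)\ne g(Y_T)\big).\tag{5}$$
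Hence, for all finite-variance $p_0,p_1$, every schedule and every map $F$,
$$\mathbb E|x_1-F(x_0)|\ \ge\ \frac{\kappa_T}{1+\kappa_T}\,\mathcal G(p_1).\tag{6}$$

**Proof.** Appendix B proves (5). The idea is that when $f(Y_0)\ne g(Y_T)$, an accurate forecast has to travel across $[0,1]$. Large steps lose information, and so does lingering in the middle. We build a time-dependent entropy under which every crossing costs at least $(1-o(1))\sqrt{2/(\pi T)}$, whenever it occurs.

Euclidean distance is an integral over half-spaces $H$ of $|\mathbf 1_H(x)-\mathbf 1_H(y)|$. Integrating (5) therefore gives
$$\mathbb E|x_1-F(x_0)|\ge\kappa_T\,\mathbb E|X_1-F(X_0)|.$$
By the triangle inequality, the last expectation is at least $\mathcal G(p_1)-\mathbb E|x_1-F(x_0)|$. This proves (6). ∎

***Connection to the checkerboard.*** Color the source with two colors of equal mass, and carry the colors along the chain. By (5), the result disagrees with any fixed coloring of the target on an expected fraction at least $(1-o(1))/\sqrt{2\pi T}$ of the points.

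## 4 Linear Blending Is Universal

### 4.1 A Relay That Attains the Constant

We adapt the countercurrent heat exchanger [Mishchenko and Pshenichka 2017; Kolmes and Fisch 2020; Fritz and Rivera 2025]. Let $T=2n$. Take $A,B\sim\nu$ and $H$ uniform on $\{1,\dots,n\}$, all independent. For $1\le k<T$, define the measure-preserving involution
$$\sigma_k(A,B,H)=\begin{cases}(B,A,k+1-H)&\text{if }1\le k+1-H\le n,\\ (A,B,H)&\text{otherwise.}\end{cases}$$
Set $Y_0=A$ and $Y_T=B$. For the other $k$, let $Y_k$ be the lexicographically smaller of $(A,B,H)$ and its image under $\sigma_k$.

**Proposition.** Let $q_T=\binom{T}{T/2}2^{-T}\sim\sqrt{2/(\pi T)}$. The law of $(y_0,y_T)$ is
$$(1-q_T)\operatorname{Law}(A,A)+q_T\operatorname{Law}(A,B).$$

**Proof.** By (1), we may apply $\sigma_1,\dots,\sigma_{T-1}$ in order, each with probability $1/2$, and count the swaps. Say that the state is on *row* $H$ after an even number of swaps and on *column* $H$ after an odd number.

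Row $i$ meets column $j$ at step $i+j-1$. A state starting on row $i$ thus walks on the $n\times n$ grid from $(i,1)$, increasing one coordinate at each step by a fair coin. It exits on a row exactly when $M\le n-i$, where $M$ counts the tails before the $n$-th head.

The probabilities $w_m=\mathbb P(M=m)=\binom{n-1+m}{m}2^{-n-m}$ satisfy
$$(n-m)w_m=2(m+1)w_{m+1}-2mw_m.$$
The probability of an even count is therefore $\frac1n\sum_{m<n}(n-m)w_m=2w_n=q_T$. The count is independent of $(A,B)$. ∎

***An example with uniform noise.*** Let $X_0$ be uniform on $[-n,n]$, let $X_1$ be a fair bit, and take $\alpha_k=k/(k+1)$ for $k<T$. Then $P_k$ averages the states $(x,0)$ and $(x-k,1)$ whenever both are possible.

Apply $P_1,P_2,\dots$ to $\mathbf 1\{X_0>0\}$. By induction, paired states carry equal values when $x$ and $x-k$ have the same sign. The remaining pairs have $x\in(i-1,i)$ and $x-k\in(-j,1-j)$ with $i+j=k+1$, which is the grid above. Hence
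$$\mathbb P\big(x_1\ne\mathbf 1\{x_0>0\}\big)=q_T/2,$$
compared with $1/2$ for independent samples.

To obtain a target density, spread each atom uniformly over radius $\varepsilon$. The law of the selected cluster is unchanged unless $x_0$ is within $2T\varepsilon$ of an integer. So the constant in (5) is asymptotically sharp for IADB itself.

### 4.2 Imitating Any Relay

A general relay can observe arbitrary functions of its endpoints, whereas IADB observes only weighted sums. This turns out to be no restriction. We write $W_2$ for the quadratic Wasserstein distance.

**Theorem 3:** *universality.* Let $T\ge2$, and let $(Y_k)$ be a relay whose endpoints are square-integrable vectors in $\mathbb R^d$. For every schedule and every $\varepsilon>0$, there are smooth compactly supported densities $p_0,p_1$ on $\mathbb R^d$ and a map $F$ such that stochastic IADB satisfies
$$W_2\big(\operatorname{Law}(F(x_0),x_1),\ \operatorname{Law}(y_0,y_T)\big)<\varepsilon.$$

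**Proof.** The construction is in Appendix C. We write finite labels into fast oscillations of the two densities. Blending erases an oscillation unless both endpoints carry it and the blending weights align their frequencies. Each frequency therefore reveals the AND of a source predicate and a target predicate, at one chosen step. A one-time pad combines these ANDs so that the $k$-th blend reveals $Y_k$ and almost nothing else about the labels. ∎

## 5 The Best Constants for a Given Target

***Definition of a design.*** Let $\nu$ be a law on $\mathbb R^d$ with finite variance. A *design for* $\nu$ specifies, for each $T$, finite-variance densities $p_0^T,p_1^T$, a schedule and a map $F_T$, subject to $W_2(p_1^T,\nu)\to0$.

***Definition of the action.*** Let
$$\mathcal A(\nu)=\inf\ \mathbb E\int_0^1|\dot\Gamma_t|^2\,dt.$$
The infimum is over random absolutely continuous paths of finite action whose endpoints are independent with law $\nu$, and which carry no net current:
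$$\mathbb E\int_0^1\psi(t,\Gamma_t)\cdot\dot\Gamma_t\,dt=0\tag{7}$$
for all smooth compactly supported vector fields $\psi$. If there is no such path, $\mathcal A(\nu)=\infty$.

Condition (7) says that a finite vector measure vanishes, so it extends to bounded Borel $\psi$. Testing it on gradients shows that $\Gamma_t\sim\nu$ for all $t$. These paths are thus generalized incompressible flows in the sense of Brenier [1989], with the added requirement of zero mean velocity.

**Theorem 4:** *optimal designs.* Every design for $\nu$ satisfies
$$\liminf_{T\to\infty}\sqrt T\ \mathbb E|x_1-F_T(x_0)|\ \ge\ \sqrt{2/\pi}\ \mathcal G(\nu),\tag{8}$$
$$\liminf_{T\to\infty}T\ \mathbb E|x_1-F_T(x_0)|^2\ \ge\ \mathcal A(\nu).\tag{9}$$
For each bound separately, and for any prescribed schedules, some design with smooth compactly supported densities attains the bound as a limit.

**Proof.** Inequality (8) follows from (6), because $\mathcal G$ is continuous in $W_2$. To attain it, apply Theorem 3 with $\varepsilon=1/T$ to the relay of Section 4.1. For odd $T$, repeat one observation in the relay of length $T-1$.

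Appendix D treats (9). The action appears because $T$ times the last sum in (3) is the action of the polygon through the forecasts. ∎

***Examples.*** Theorems 1 and 4 give $\mathcal A(\nu)\ge\frac{\pi^2}{4}\operatorname{Var}(\nu)$, with equality for Gaussians.

If the support of $\nu$ has two parts at positive distance, then $\mathcal A(\nu)=\infty$, since the paths must stay in the support. For such a target, no design has squared error $O(1/T)$.

For mean distance, the Gaussian pair of Theorem 1 has error asymptotic to $1.11\,\mathcal G/\sqrt T$, the constant being $\pi/\sqrt8$. The optimal design lowers this constant to $\sqrt{2/\pi}\approx0.80$.

## 6 Discussion

***Iterated averaging.*** The closest work to Theorem 2 is that of Fritz and Rivera [2025]. They find optimal ways to move water among finitely many tanks by pairwise equilibration, and they approximate measure-preserving maps by products of conditional expectations. The exchanger and its binomial residual are known; see Kolmes and Fisch [2020]. Theorem 2 supplies a converse in terms of the number of conditional expectations. Each of them may average any number of groups, of any sizes, in parallel. Its proof borrows the transition-cost argument of Modica and Mortola [1977]. Gaussian value functions also occur in the related martingale problem of Mertens and Zamir [1977].

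***Sums that reveal one function.*** Halevi et al. [2023] introduced additive randomized encodings, in which a sum of local messages reveals only a prescribed function. Bitansky et al. [2025] proved that statistically secure encodings exist for all finite functions. This is the single-sum counterpart of Theorem 3. Our theorem makes the same two real vectors reveal a different prescribed function at each blending weight. We use the classical key exchange from unordered pairs [Alpern and Schneider 1983], Riesz products, and the resonance behind plasma echoes [Gould et al. 1967].

***Limitations.*** We determine the best constant in (5) only asymptotically, and do not know whether it equals $q_T$ for every even $T$. The optimal designs have highly oscillatory densities that depend on $T$. Their maps $F_T$ are decoders, which we do not claim to be ODE maps. If the target must be kept exactly fixed, (8) and (9) still hold, but we do not prove that they are always attained.

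## 7 Conclusion

We asked whether a better source or schedule could make stochastic IADB deterministic much sooner. None improves on the rate $T^{-1/2}$. The obstruction comes from the independence of the endpoints, so it applies to every relay. Since linear blending can imitate every relay, a more elaborate interpolation rule would not improve the optimal constants either.

## A Equality in Theorem 1

Suppose that equality holds and $T\ge3$. Then $\theta_j=\pi/2T$ for every $j$, so the normalized forecasts lie on a shortest great-circle arc:
$$\frac{U_j}{\|U_j\|_2}=V\cos\tau_j+W\sin\tau_j,\qquad \tau_j=\frac{j\pi}{2T}.$$
Here $V=U_0/\|U_0\|_2$ and $W=U_T/\|U_T\|_2$ are independent and centered. Equation (2) becomes
$$\mathbb E[W\cos\tau_j-V\sin\tau_j\mid V\cos\tau_j+W\sin\tau_j]=0.$$

Fix a direction $e$. For small $u\ne0$, let $\chi_V(u)=u^{-1}\frac{d}{du}\log\mathbb E\exp(iu\,e\cdot V)$, and define $\chi_W$ likewise. Both extend continuously to $0$. Testing the last display against exponentials gives
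$$\chi_V(u)=\chi_W(u\tan\tau_j)\qquad(j=1,2).$$
Thus $\chi_V(u)=\chi_V(\lambda u)$ with $\lambda=\tan\tau_1/\tan\tau_2<1$. Iterating shows that $\chi_V$ is constant near $0$. So $e\cdot V$ has the moments of a Gaussian and is Gaussian. Since $e$ is arbitrary, $p_1$ is Gaussian. ∎

## B The Cost of Carrying a Label

### B.1 Objective of the proof

Let $\delta=\mathbb P(f(y_0)\ne g(y_T))$ and $\Delta=\mathbb P(f(Y_0)\ne g(Y_T))$. Define $\kappa_T$ as the infimum of $\delta/\Delta$ over all relays and labels with $\Delta>0$. Section 4.1 gives $\limsup\sqrt T\kappa_T\le\sqrt{2/\pi}$. We prove the matching lower bound.

The forecasts of $g$ lie in $[0,1]$, and $U_0\in\{0,1\}$. For $f\in\{0,1\}$ and $u\in[0,1]$, we have $|f-u|=f+u-2fu$. Hence
$$\delta=\mathbb E|f(Y_0)-U_T|\ \ge\ \mathbb E\min(U_T,1-U_T).\tag{10}$$

### B.2 A time-dependent entropy

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For $s\in(0,1)$, put $r=\sqrt{s/(1-s)}$ and
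$$\Psi(s,u)=\int_0^u\big(1-2\Phi(r\,\Phi^{-1}(w))\big)\,dw.$$
As a function of $u\in[0,1]$, this is concave, $C^1$, 1-Lipschitz and zero at both ends. In particular, $\Psi(s,u)\le\min(u,1-u)$.

At $u=\Phi(z)$, using $dr/ds=(1+r^2)^2/(2r)$, we find
$$a:=-\partial_u^2\Psi=\frac{2r\,\varphi(rz)}{\varphi(z)},\qquad b:=\partial_s\Psi=\frac{1+r^2}{r}\,\varphi(rz)\varphi(z).$$
Both are positive. The key property is that, for every $s$,
$$\int_0^1\sqrt{2ab}\,du=2\sqrt{1+r^2}\int_{\mathbb R}\varphi(rz)\varphi(z)\,dz=\sqrt{2/\pi}.\tag{11}$$

Fix $\varepsilon,\eta\in(0,1/4)$. Set $h=(1-2\varepsilon)/T$ and $s_j=\varepsilon+jh$. Define the cost of a step from $u$ to $v$ by
$$c_j(u,v)=\big[\Psi(s_j,u)-\Psi(s_{j-1},u)\big]+\big[\Psi(s_j,v)+\partial_u\Psi(s_j,v)(u-v)-\Psi(s_j,u)\big].$$
Both brackets are nonnegative. At $(u,v)=(U_{j-1},U_j)$, the linear term has mean zero by (2). The rest telescopes, so (10) gives
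$$\mathbb E\sum_{j=1}^Tc_j(U_{j-1},U_j)=\mathbb E\,\Psi(s_T,U_T)\le\delta.\tag{12}$$

### B.3 Every crossing is expensive

Call a sequence $u_0,\dots,u_T$ in $[0,1]$ a *crossing* if $u_0\in\{0,1\}$ and $|u_T-u_0|\ge1-\eta$. Let
$$I=\min_{s\in[\varepsilon,1-\varepsilon]}\int_\eta^{1-\eta}\sqrt{2ab}\,du.$$
We claim that every crossing satisfies
$$\sum_jc_j(u_{j-1},u_j)\ \ge\ \mu_T,\qquad\text{where }\mu_T=(I-o(1))\sqrt h.\tag{13}$$
All error terms in this subsection depend only on $\varepsilon,\eta,T$.

By symmetry, assume $u_0=0$. Since $I<1$, we may also assume that the total cost is at most $\sqrt h$. Let $j_1$ be the first index with $u_{j_1}\ge1-\eta$, and let $j_0$ be the last earlier index with $u_{j_0}\le\eta$. We keep only the steps $j_0<j\le j_1$.

On $[\varepsilon,1-\varepsilon]\times[\eta/2,1-\eta/2]$, the functions $a,b$ are uniformly continuous and at least some $c>0$. The interval spanned by each retained step meets $[\eta,1-\eta]$. Its second bracket is the integral of $a(s_j,w)|u_{j-1}-w|$ over that interval, so it is at least
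$$\tfrac c2\min(|u_j-u_{j-1}|,\eta/2)^2.$$
For large $T$, every retained step therefore has length $O(h^{1/4})$ and lies within $[\eta/2,1-\eta/2]$.

Each first bracket is then at least $ch$. Hence $j_1-j_0=O(h^{-1/2})$, and $s_j$ varies by only $O(\sqrt h)$ over these steps. We can thus freeze time at $s_{j_0}$. With $a,b$ evaluated at $(s_{j_0},u_j)$,
$$c_j(u_{j-1},u_j)\ge(1-o(1))\Big(hb+\tfrac a2(u_j-u_{j-1})^2\Big).$$
The arithmetic–geometric mean inequality and uniform continuity give
$$c_j(u_{j-1},u_j)\ge(1-o(1))\sqrt h\ \Big|\int_{u_{j-1}}^{u_j}\sqrt{2ab}\,(s_{j_0},w)\,dw\Big|.$$
The retained steps cover $[\eta,1-\eta]$, so summing proves (13).

### B.4 Counting the crossings

The forecasts form a crossing whenever $U_0\ne f(Y_0)$ and $|U_T-f(Y_0)|\le\eta$. By (10) and Markov's inequality, this event has probability at least $\Delta-\delta/\eta$. Equations (12) and (13) give $\delta\ge\mu_T(\Delta-\delta/\eta)$. Therefore
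$$\kappa_T\ge\frac{\mu_T}{1+\mu_T/\eta},\qquad \liminf_{T\to\infty}\sqrt T\,\kappa_T\ge\sqrt{1-2\varepsilon}\ I.$$
As $\eta\to0$, (11) and Dini's theorem give $I\to\sqrt{2/\pi}$. Finally, let $\varepsilon\to0$. ∎

## C Construction of the Universal Densities

### C.1 Reduction to finite labels

Approximate $Y_0$ and $Y_T$ in $L^2$ by finite-valued functions of themselves. Replace every other $Y_k$ by its cell in a finite partition, using increasing partitions that generate the Borel sets. By martingale convergence, the corresponding projections converge strongly to $P_k$. By (1), the endpoint laws of the samplers converge weakly. Their second moments converge too, so they converge in $W_2$. We may therefore assume that every $Y_k$ takes finitely many values.

Let $B=Y_T$. Let $A$, independent of $B$, consist of $Y_0$ and a random table. For each value $b$ of $B$, the table holds a sample of $(Y_1,\dots,Y_{T-1})$ from its conditional law given $Y_0$ and $Y_T=b$. Reading entry $B$ reproduces the law of the relay. So we may assume that each $Y_k$ is a function of two independent finite labels $(A,B)$, and that $Y_0$ is a function of $A$.

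### C.2 Revealing a function through rectangles

Choose an injection $\iota$ from the pairs of labels into $\mathbb Z_2^\ell$. Take fresh independent $\xi,\zeta$, uniform on $\{1,\dots,N\}^\ell$. Extend the labels to $\hat A=(A,\xi)$ and $\hat B=(B,\zeta)$.

Call $(\hat A,\hat B)$ *good* if $\xi_i\ne\zeta_i$ for every $i$, and *bad* otherwise. The bad event has probability at most $\ell/N$. For a good pair, define the unordered pairs $E=(\{\xi_i,\zeta_i\})_i$ and the key $K=(\mathbf 1\{\xi_i>\zeta_i\})_i$. For $1\le k<T$, set
$$S_k=\begin{cases}\big(Y_k,\ E,\ K+\iota(A,B)\big)&\text{for a good pair},\\ (\hat A,\hat B)&\text{for a bad pair}.\end{cases}$$
The good event is independent of $(A,B)$. Given that event, $K$ is uniform and independent of $(A,B,E)$. So for every function $\phi(A,B)$ with $|\phi|\le1$,
$$\big\|\mathbb E[\phi\mid S_k]-P_k\phi\big\|_1\le2\ell/N.\tag{14}$$

For each level set $C$ of $S_k$, let $R_C$ be the smallest product set containing it. We call these the *rectangles of step $k$*. We claim that the list of such rectangles containing $(\hat A,\hat B)$ carries exactly the same information as $S_k$.

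A bad pair is a level set by itself, and its singleton rectangle identifies it. Now suppose that a good pair $(\hat a,\hat b)$ lies in $R_C$. Then $C$ consists of good pairs, with $\hat a$ taken from one element of $C$ and $\hat b$ from a second. These two elements share $E$. The coordinates $\xi_i$ of $\hat a$ and $\zeta_i$ of $\hat b$ differ, so they are the two members of $E_i$. Both elements therefore have the same key. They also share $K+\iota(A,B)$, so they coincide. Thus a good pair lies only in the rectangle of its own level set, which proves the claim.

### C.3 Writing rectangles into densities

List the rectangles of all steps. For each value $\hat a$, also append the formal rectangle $\{\hat a\}\times\varnothing$ to step 1. Repeat every entry $m$ times. Denote the resulting entries by $I_l\times J_l$, and let $k(l)$ be the step of entry $l$.

The numbers $r_k=\alpha_k/(1-\alpha_k)$, for $1\le k<T$, are distinct and positive. Choose reals $\omega_l$ that are linearly independent over the countable field $\mathbb Q(r_1,\dots,r_{T-1})$, and put $\lambda_l=\Lambda\omega_l$.

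Fix a smooth density $\gamma$ supported in the unit ball, and let $\gamma_t(x)=t^{-d}\gamma(x/t)$. Write $x^{(1)}$ for the first coordinate. Given the labels, draw $X_0$ and $X_1$ independently, with densities proportional to
$$\gamma_L(x)\prod_{l:\,\hat A\in I_l}\big(1+\cos(\lambda_lx^{(1)})\big)\qquad\text{and}\qquad\gamma_\tau(x-B)\prod_{l:\,\hat B\in J_l}\big(1+\cos(r_{k(l)}\lambda_lx^{(1)})\big).$$
Then $X_0$ and $X_1$ are independent, and their densities $p_0,p_1$ are smooth and compactly supported. The normalizing constants tend to $1$ as $\Lambda\to\infty$.

The blend $Z_k$ is a multiple of $V_k=X_0+r_kX_1$. Given the labels, the density of $V_k$ is a convolution. Expand both products in exponentials, indexed by sign vectors $\epsilon,\epsilon'$ with entries in $\{-1,0,1\}$. A term oscillates in the integration variable at frequency
$$\Lambda\sum_l\omega_l\big(\epsilon'_l\,r_{k(l)}/r_k-\epsilon_l\big).$$
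If this frequency is nonzero, integration by parts shows that the term tends to $0$ uniformly, on a fixed compact support.

By linear independence, the frequency vanishes exactly when $\epsilon=\epsilon'$ and this vector is supported on entries of step $k$. Summing these terms, the conditional density of $V_k$ is
$$(\gamma_L*\gamma_{r_k\tau})(v-r_kB)\prod_{\substack{l:\ k(l)=k\\(\hat A,\hat B)\in I_l\times J_l}}\Big(1+\tfrac12\cos(\lambda_lv^{(1)})\Big),\tag{15}$$
up to an $L^1$ error that vanishes as $\Lambda\to\infty$. We draw two consequences.

*The blend hides everything except $S_k$.* The product in (15) depends on the labels only through $S_k$, and it is bounded independently of $L$ and $\Lambda$. As $L\to\infty$, the first factor differs from $\gamma_L$ by $o(1)$ in $L^1$.

*The blend reveals $S_k$.* Under any fixed density, the phases $\lambda_lv^{(1)}$ modulo $2\pi$ become independent and uniform as $\Lambda\to\infty$, by the Riemann–Lebesgue lemma. Under (15), they therefore become independent, with mean cosine $1/4$ for entries in the product and $0$ for the others. Average the cosines over the $m$ copies of a rectangle and compare with $1/8$. By Chebyshev's inequality, this decides membership with limiting error $O(1/m)$.

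The same test applied to $X_0$ and the formal rectangles recovers $\hat A$. There the mean cosines are $1/2$ and $0$. Let $F(X_0)$ be the value of $Y_0$ decoded in this way, or a fixed value of $Y_0$ if decoding is ambiguous.

### C.4 Comparing the samplers

Fix $\tau\in(0,1)$. Choose $N$, then $m$, then $L$, then $\Lambda$ so large that $\ell/N\le\tau$ and the following hold for all $k$.

1. The conditional density of $V_k$ given the labels is within $\tau$ in $L^1$ of a function determined by $S_k$.
2. The decoders of $S_k$ from $V_k$, and of $Y_0$ from $X_0$, fail with probability at most $\tau$.

Let $Q_k=\mathbb E[\,\cdot\mid Z_k]$. Take $\phi(A,B)$ with $|\phi|\le1$, and set $\bar\phi=\mathbb E[\phi\mid S_k]$. Testing against bounded functions of $V_k$, property 1 gives $\|Q_k(\phi-\bar\phi)\|_1\le2\tau$. By property 2, $\bar\phi$ is within $2\tau$ in $L^1$ of a function of $V_k$, so $\|Q_k\bar\phi-\bar\phi\|_1\le4\tau$. Together with (14), this gives
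$$\|Q_k\phi-P_k\phi\|_1\le8\tau.$$

Each $P_k$ preserves this class of functions $\phi$, and each $Q_k$ contracts $L^1$. Telescoping yields
$$\|Q_1\cdots Q_{T-1}\phi-P_1\cdots P_{T-1}\phi\|_1\le8T\tau.$$
We also have $|X_1-B|\le\tau$. So by (1), for bounded Lipschitz $f,g$,
$$\mathbb E[f(F(x_0))\,g(x_1)]\longrightarrow\mathbb E[f(y_0)\,g(y_T)]\qquad(\tau\to0).$$
All these laws live in a fixed bounded set, so they converge in $W_2$. ∎

## D The Least Action

### D.1 Lower bound

Pass to a subsequence along which the left side of (9) is a finite limit. If there is none, nothing needs proving. Take $g(x)=x$, and let $\Gamma^T$ be the polygon passing through $U_j$ at time $j/T$. By (3),
$$\mathbb E\int_0^1|\dot\Gamma^T_t|^2dt\le T\,\mathbb E|x_1-F_T(x_0)|^2.$$
Since $\Gamma_0^T\sim p_1^T$, these paths are tight in $C([0,1];\mathbb R^d)$. Let $\Gamma$ be a subsequential limit in law. Its endpoints are independent, and $\Gamma_0\sim\nu$. By lower semicontinuity, its action is at most the left side of (9).

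It remains to check (7). For any path $\gamma$ of finite action, the Riemann sum
$$R_m(\gamma)=\sum_{i=1}^m\psi(i/m,\gamma_{i/m})\cdot(\gamma_{i/m}-\gamma_{(i-1)/m})$$
satisfies, by the Lipschitz bound on $\psi$ and Cauchy–Schwarz,
$$\Big|R_m(\gamma)-\int_0^1\psi(t,\gamma_t)\cdot\dot\gamma_t\,dt\Big|\le\frac{C_\psi}{m}\Big(1+\int_0^1|\dot\gamma_t|^2dt\Big).$$
By (2), $\mathbb ER_T(\Gamma^T)=0$. Hence $\mathbb ER_m(\Gamma^T)=O(1/m+1/T)$.

For fixed $m$, the functional $R_m$ is continuous and $R_m(\Gamma^T)$ is bounded in $L^2$. So $\mathbb ER_m(\Gamma)=O(1/m)$. Letting $m\to\infty$ proves (7), which in turn gives $\Gamma_1\sim\nu$. This proves (9).

### D.2 Attainment

If $\mathcal A(\nu)=\infty$, every design attains (9). Otherwise, let $\Gamma$ be an admissible path with action $\mathcal S$. We sample it at times $k/T$, after a small smoothing that controls the drift of the resulting chain.

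Let $G,G'$ be standard Gaussian vectors, independent of each other and of $\Gamma$. Put $G_t=G\cos(\pi t/2)+G'\sin(\pi t/2)$. For $\sigma>0$, consider the relay
$$Y_k=\Gamma_{k/T}+\sigma G_{k/T}.$$
Every $Y_k$ has law $\nu_\sigma=\nu*\mathcal N(0,\sigma^2I)$. Decompose its sampler as
$$y_T-y_0=M+D+D'.$$
Here $M$ is the sum of the martingale increments. The terms $D$ and $D'$ sum the conditional mean increments due to $\Gamma$ and to $\sigma G_t$, respectively.

Orthogonality and Cauchy–Schwarz give
$$T\,\mathbb E|M|^2\le T\sum_k\mathbb E|Y_{k+1}-Y_k|^2\le\mathcal S+\sigma^2\pi^2d/4.\tag{16}$$
Since $\mathbb E[G_{t+1/T}\mid G_t]=\cos(\pi/2T)\,G_t$, we also have $\|D'\|_2=O(1/T)$.

Write $D=\sum_k\beta_k(y_k)$, where $\beta_k(Y_k)=\mathbb E[\Gamma_{(k+1)/T}-\Gamma_{k/T}\mid Y_k]$. For a bounded Borel field $\psi$, let $\bar\psi(x)=\mathbb E\,\psi(x+\sigma G)$. On $I_k=[k/T,(k+1)/T]$, condition (7) gives
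$$\int\beta_k\cdot\psi\,d\nu_\sigma=\int_{I_k}\mathbb E\big[\dot\Gamma_s\cdot\big(\bar\psi(\Gamma_{k/T})-\bar\psi(\Gamma_s)\big)\big]\,ds.$$
Differentiating the Gaussian kernel gives $\|\nabla\bar\psi(x)\|\le\sigma^{-1}\mathbb E[\,|G|\,|\psi(x+\sigma G)|\,]$. Hence, with $r,s$ independent and uniform on $I_k$,
$$T^2\Big|\int\beta_k\cdot\psi\,d\nu_\sigma\Big|\le\sigma^{-1}\,\mathbb E\big[\,|\dot\Gamma_s|\,|\dot\Gamma_r|\,|G|\,|\psi(\Gamma_r+\sigma G)|\,\big].$$
As $\psi$ is arbitrary and $\Gamma_r+\sigma G\sim\nu_\sigma$, it follows that, for $\nu_\sigma$-almost every $x$,
$$T^2|\beta_k(x)|\le\sigma^{-1}\,\mathbb E\big[\tfrac12(|\dot\Gamma_s|^2+|\dot\Gamma_r|^2)\,|G|\ \big|\ \Gamma_r+\sigma G=x\big].$$
Apply Jensen's inequality to $(\,\cdot-K)_+$ and average over $k$. For every $K>0$,
$$\mathbb E(T|D|-K)_+\le e(K):=\int_0^1\mathbb E\big(\sigma^{-1}|G|\,|\dot\Gamma_t|^2-K\big)_+dt.$$
The function $e(K)$ does not depend on $T$ and tends to $0$ as $K\to\infty$. For fixed $R>0$,
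$$T\,\mathbb E\min(|D|,2R)^2\le2K^2/T+4R\,e(K),$$
so the left side tends to $0$ as $T\to\infty$.

Let $\Pi$ be the projection onto the ball of radius $R$. Then
$$|\Pi y_T-\Pi y_0|\le|M|+|D'|+\min(|D|,2R),$$
and (16) gives
$$\limsup_{T\to\infty}T\,\mathbb E|\Pi y_T-\Pi y_0|^2\le\mathcal S+\sigma^2\pi^2d/4.$$

By (1), the sampler of the relay $(\Pi Y_0,Y_1,\dots,Y_{T-1},\Pi Y_T)$ has endpoints distributed as $(\Pi y_0,\Pi y_T)$. Apply Theorem 3 to this relay with the prescribed schedule and $\varepsilon=1/T$.

Finally, let $\sigma\to0$, $R\to\infty$ and $\mathcal S\to\mathcal A(\nu)$ sufficiently slowly as $T$ grows. The targets converge to $\nu$ in $W_2$, and the resulting design satisfies
$$\limsup_{T\to\infty}T\,\mathbb E|x_1-F_T(x_0)|^2\le\mathcal A(\nu).$$
Together with Section D.1, this proves that the limit equals $\mathcal A(\nu)$. ∎
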